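\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Shortest paths with the OWA criterion:\\ the optimal exponent of labeling schemes can be fractional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shortest path problem with a fixed number $K$ of cost scenarios is considered under the Ordered Weighted Averaging (OWA) criterion with fixed weights $w$. Kasperski and Zieli\'nski obtained an FPTAS for it from approximate Pareto sets, whose size can grow as $(1/\epsilon)^{K-1}$ whatever the weights are. We study how far the exponent of $1/\epsilon$ can be lowered by labeling (dynamic programming) schemes. We attach to $w$ a packing dimension $\theta(w)$ and prove that no labeling scheme has a smaller exponent. This bound is unconditional. Under the $k$-Cycle Hypothesis it extends to all algorithms whose running time is almost linear in the number of arcs. Conversely, every exponent above $\theta(w)$ is attained for almost every $w$, and also for all monotone weights and for the $k$th largest cost. The optimal exponent need not be an integer. For the Hurwicz criterion with $K\geq 3$ it equals $K-2$ when $0<\alpha\leq 1/2$ and $K-1$ when $\alpha>1-1/K$, but it lies strictly between these values for all $\alpha$ in an interval just below $1-1/K$.
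\end{abstract}

\section{Introduction}

Uncertain arc costs in a network are often described by a list of $K$ scenarios. A path then has a vector of $K$ costs, which must be turned into a single number. The OWA operator of Yager~\cite{Y88} does this by sorting the costs and taking a weighted sum. Suitable weights give the maximum, minimum, average, median and Hurwicz criteria.

Kasperski and Zieli\'nski~\cite{KZ15} asked how the complexity of minimizing OWA depends on the weights. For shortest paths with two scenarios they gave a complete answer: the problem is polynomial if $w_1\leq w_2$ and NP-hard otherwise. For every constant $K$ they obtained a fully polynomial time approximation scheme (FPTAS), and they pointed out that its exponential dependence on $K$ limits its use. Their scheme computes an approximate Pareto set and looks at the weights only when it selects the answer. The two-scenario result shows that this can be wasteful. It is thus natural to ask for the best exponent of $1/\epsilon$ as a function of the weights.

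The Hurwicz criterion, $\alpha\max+(1-\alpha)\min$, is a good test case. With $K$ scenarios and $\alpha>0$ it is at least as hard as the min-max criterion with $K-1$ scenarios~\cite{KZ15}, and no harder than the min-max criterion with $K$ scenarios~\cite{CGKZ20}. One might expect that for each $\alpha$ it behaves like one of the two. We show that this is not so.

The results are as follows. In Section~\ref{secdim} we treat OWA as if it were a distance and define the corresponding packing dimension $\theta(w)$. In Section~\ref{seclow} we show that no labeling scheme has exponent below $\theta(w)$. We prove the same bound for communication between two halves of a network and, under the $k$-Cycle Hypothesis, for arbitrary algorithms that are almost linear in the number of arcs. In Section~\ref{secalg} we construct labeling schemes that match the bound for all weights outside a set of measure zero. Finally, in Section~\ref{secspec}, we compute the exponent for monotone weights and for the $k$th largest cost, and we show that for every $K\geq 3$ there is an interval of $\alpha$ on which the exponent of the Hurwicz criterion is not an integer. With three scenarios, for example, it is below $2$ for every $\alpha<2/3$, yet above $1.49$ for $\alpha$ close enough to $2/3$.

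\section{Problem formulation}

Fix $K\geq 2$ and a \emph{weight vector} $w$, that is, $K$ nonnegative numbers with sum~1. Write $[K]=\{1,\dots,K\}$, $W_k=w_1+\dots+w_k$ and $W_0=0$. For $y\in\mathbb{R}^K$ with sorted entries $y_{(1)}\geq\dots\geq y_{(K)}$, the OWA value is
$$f(y)=\sum_{j\in[K]}w_jy_{(j)}.$$
We use $\|\cdot\|$ for the maximum norm and $\one$ for the all-ones vector. Hidden constants may depend on $K$, on $w$ and on the exponent under discussion. Arithmetic operations take unit time.

In \textsc{Min-Owa Shortest Path} we are given a directed network with $m$ arcs, a source $s$ and a sink $t$. Each arc has a nonnegative cost vector in $\mathbb{R}^K$, and the cost vector of a path is the sum over its arcs. We seek an $s$--$t$ path whose cost vector minimizes $f$, and we denote the minimum by $\mathrm{OPT}$. We assume that the network is acyclic. Its \emph{depth} $h$ is the largest number of arcs on a path. A general network can be unrolled into layers at a polynomial cost, since deleting a cycle from a walk does not increase $f$.

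Let $w_k$ be the first positive weight. Then $w_ky_{(k)}\leq f(y)\leq y_{(k)}$ for $y\geq 0$. An \emph{estimate} is a number $B$ with
\begin{equation}\label{est}
\mathrm{OPT}\leq B\leq (K/w_k)\,\mathrm{OPT}.
\end{equation}
The least possible sum of $K-k+1$ scenario costs of an $s$--$t$ path is an estimate. It can be found by a constant number of ordinary shortest path computations.

A \emph{labeling scheme} receives $\epsilon\in(0,1)$ and any estimate $B$. At each node $v$ it stores some $s$--$v$ paths, whose cost vectors are called \emph{labels}. Each stored path, except the empty one at $s$, extends a path stored at a predecessor of $v$. The choice of the labels at $v$ may depend in any way on $\epsilon$, $B$, the graph, and the costs of the arcs from which $v$ can be reached, but not on the other costs. Some label at $t$ must have value at most $(1+\epsilon)\mathrm{OPT}$. The \emph{optimal exponent} is
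$$\lambda(w)=\inf\{\gamma\geq 0:\ \text{some labeling scheme runs in time } m^{O(1)}\epsilon^{-\gamma}\}.$$

\section{Known complexity results}

The FPTAS of~\cite{KZ15} rests on the approximate Pareto sets of Papadimitriou and Yannakakis~\cite{PY00}. For paths, such sets are computed by dynamic programming~\cite{W87,TZ09}, and the algorithm of Tsaggouris and Zaroliagis~\cite{TZ09} depends on the accuracy as $\epsilon^{-(K-1)}$. Exact label-based search for OWA paths with decreasing weights was studied by Perny, Spanjaard and Storme~\cite{PSS06}. Later work on approximating OWA and related objectives~\cite{CGKZ20,BGKZ23,CMM26} concerns mainly the ratios attainable when $K$ is large.

The closest lower bounds are those of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS22}. They showed that the pseudopolynomial algorithms for subset sum and for the bicriteria path problem are essentially optimal under the Strong Exponential Time Hypothesis. These problems have linear budgets and integer exponents. We do not use that hypothesis, and we know of no earlier result that determines the exponent for OWA in terms of the weights.

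Several of our tools are standard. Discarding partial solutions that no completion needs is the idea of representative families~\cite{FLPS16}. The codes defined below are fooling sets in the sense of communication complexity~\cite{KN97}. Theorem~\ref{thmpor} uses the porosity argument of fractal geometry~\cite{M95}.

\section{The dimension of a weight vector}\label{secdim}

A \emph{partition} $\sigma$ will always mean a partition of $[K]$ into consecutive intervals $I_1,\dots,I_r$, called \emph{blocks}. Let $f_\sigma(z)$ be obtained by sorting $z$ in nonincreasing order within each block and then taking the inner product with $w$. Thus $f(z)=f_\sigma(z)$ whenever $z$ is \emph{block-ordered}, which means that no entry exceeds an entry of an earlier block. The function $f_\sigma$ describes $f$ near a vector whose entries are tied in the pattern $\sigma$.

A vector is \emph{flat} if it is constant on every block. The function $f_\sigma$ is positively homogeneous and satisfies
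\begin{equation}\label{basic}
|f_\sigma(z)-f_\sigma(z')|\leq\|z-z'\|,\qquad f_\sigma(z+p)=f_\sigma(z)+w\cdot p\quad\text{for flat }p.
\end{equation}
Let $\|z\|_\sigma$ be the largest difference between two entries of $z$ in one block. Let $q(z)$ arise from $z$ by subtracting from each entry the first entry of its block. The map $q$ is linear, $z-q(z)$ is flat, and $\|q(z)\|\leq\|z\|_\sigma$. Hence~(\ref{basic}) gives
\begin{equation}\label{almost}
f_\sigma(z+u)\leq f_\sigma(z)+w\cdot u+2\|u\|_\sigma\quad\text{for all }z,u.
\end{equation}

A finite set $X\subset\mathbb{R}^K$ is a \emph{$\sigma$-code} if $f_\sigma(x-x')\geq 1$ for all ordered pairs of distinct points $x,x'\in X$. For real $L\geq 2$, let $A_\sigma(L)$ be the largest size of a $\sigma$-code in $[0,L-1]^K$. Define
$$\theta_\sigma(w)=\sup_{L\geq 2}\frac{\log A_\sigma(L)}{\log L},\qquad \theta(w)=\max_\sigma\theta_\sigma(w).$$

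\begin{lem}\label{lemprod}
If $X\subset[0,L-1]^K$ and $Y\subset[0,M-1]^K$ are $\sigma$-codes, then $MX+Y$ is a $\sigma$-code of size $|X||Y|$ in $[0,LM-1]^K$. Consequently:
\begin{itemize}
\item[(a)] if $A_\sigma(L)=O(L^\gamma)$, then $\theta_\sigma(w)\leq\gamma$;
\item[(b)] if $0\leq\gamma<\theta_\sigma(w)$, then $A_\sigma(L)\geq(3L)^\gamma$ for some $L$;
\item[(c)] if $\sigma$ has $r$ blocks, then $\theta_\sigma(w)\leq K-r$.
\end{itemize}
\end{lem}
\begin{proof}
If $x\neq x'$, then $f_\sigma(M(x-x')+y-y')\geq M-(M-1)=1$ by~(\ref{basic}). If $x=x'$, we use the fact that $Y$ is a code. So $A_\sigma(L^n)\geq A_\sigma(L)^n$, and letting $n$ grow gives (a) and (b). For the difference $z$ of two distinct code points we have
\begin{equation}\label{sep}
2\leq f_\sigma(z)+f_\sigma(-z)=f_\sigma(q(z))+f_\sigma(-q(z))\leq 2\|q(z)\|.
\end{equation}
Since $r$ coordinates of $q$ vanish, $A_\sigma(L)\leq(2L)^{K-r}$, and (c) follows from (a).
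\end{proof}

The next lemma allows us to ignore linear terms when bounding the size of a code.

\begin{lem}\label{lempot}
Let $X\subset\mathbb{R}^K$ be finite, $H:X\to\mathbb{R}$ and $N\geq 1$. Suppose that $\|x-x'\|_\sigma\leq N$ and $f_\sigma(x-x')+H(x)-H(x')\geq 1$ for all distinct $x,x'\in X$. Then $|X|\leq(3N)^{\theta(w)}$.
\end{lem}
\begin{proof}
Put $\tau(x)=H(x)+w\cdot(x-q(x))$ and $\tilde x=q(x)+\tau(x)\one$. For $x\neq x'$, by~(\ref{basic}),
$$f_\sigma(\tilde x-\tilde x')=f_\sigma(q(x-x'))+\tau(x)-\tau(x')=f_\sigma(x-x')+H(x)-H(x')\geq 1.$$
So the points $\tilde x$ are distinct and form a code. The same inequality, used in both directions, gives $|\tau(x)-\tau(x')|\leq N$. Hence a translate of this code lies in $[0,2N]^K$, and $|X|\leq A_\sigma(2N+1)\leq(3N)^{\theta(w)}$.
\end{proof}

Consider a block $I=\{a+1,\dots,b\}$ with mean weight $\bar w_I=(W_b-W_a)/(b-a)$. If $z$ is sorted on $I$, summation by parts gives
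$$\sum_{j\in I}w_jz_j=\bar w_I\sum_{j\in I}z_j+\sum_{k=a+1}^{b-1}\bigl(W_k-W_a-(k-a)\bar w_I\bigr)(z_k-z_{k+1}).$$
Call $I$ \emph{heavy} if all coefficients in the last sum are positive. Singletons are heavy, and so is every interval on which the weights are nonincreasing and not all equal. If all blocks of $\sigma$ are heavy, then for some $\kappa>0$,
\begin{equation}\label{heavy}
f_\sigma(z)\geq\varphi(z)+\kappa\|z\|_\sigma,\qquad\text{where }\varphi(z)=\sum_{I\in\sigma}\bar w_I\sum_{j\in I}z_j.
\end{equation}
Let $d_-(w)$ be $K$ minus the least number of blocks in a partition into heavy intervals.

\begin{lem}\label{lemheavy}
$\theta(w)\geq d_-(w)$.
\end{lem}
\begin{proof}
Take such a partition. The integer vectors with zero sum on every block form a lattice of rank $d_-(w)$. By~(\ref{heavy}), every finite subset of this lattice becomes a code when divided by $\kappa$.
\end{proof}

We now examine how $\theta$ varies with the weights. Let $\theta^+(w)=\limsup_{w'\to w}\theta(w')$, where $w'=w$ is allowed. Fix a weight vector $\omega$ with positive, strictly decreasing entries. For $\eta\in[0,1)$ let $w^\eta=(1-\eta)w+\eta\omega$, and let $f^\eta_\sigma$ be the corresponding function. Every interval is heavy for $\omega$. So~(\ref{heavy}) gives a constant $\kappa>0$ and, for each $\sigma$, a linear function $\varphi$ such that
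\begin{equation}\label{mix}
f^\eta_\sigma(z)-\eta\varphi(z)\geq(1-\eta)f_\sigma(z)+\eta\kappa\|z\|_\sigma.
\end{equation}

\begin{thm}\label{thmcont}
The function $\theta$ is lower semicontinuous, and $\theta^+(w)=\lim_{\eta\downarrow 0}\theta(w^\eta)$. Moreover, $\theta^+(w)=\theta(w)$ for almost every $w$ in the simplex of weight vectors.
\end{thm}
\begin{proof}
If $X\subset[0,L-1]^K$ is a code for $w$ and $\sum_j|w_j-w'_j|\leq 1/(2L)$, then $2X$ is a code for $w'$. Together with Lemma~\ref{lemprod}(b), this proves lower semicontinuity.

For the same $X$, inequality~(\ref{mix}) shows that $X/(1-\eta)$ satisfies Lemma~\ref{lempot} for $w^\eta$, with $H=-\eta\varphi$ and $N=O(L)$. By Lemma~\ref{lemprod}(a), $\theta(w)\leq\theta(w^\eta)$. This holds for every $w$ and every admissible choice of $\omega$. In particular, $\theta(w^\eta)$ is nondecreasing in $\eta$.

Fix $\eta>0$. If $w'$ is close to $w$, then $\omega'=\omega+(1-\eta)(w-w')/\eta$ is again a positive, strictly decreasing weight vector, and $w^\eta=(1-\eta)w'+\eta\omega'$. Hence $\theta(w')\leq\theta(w^\eta)$, and so $\theta^+(w)\leq\theta(w^\eta)$. Since $w^\eta\to w$ as $\eta\to 0$, the formula for $\theta^+$ follows.

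On each segment joining the boundary of the simplex to $\omega$, the function $\theta$ is monotone and $\theta^+$ is its one-sided limit. They differ at no more than countably many points of the segment. Both functions are semicontinuous, hence measurable, and integration in polar coordinates around $\omega$ completes the proof.
\end{proof}

\section{Lower bounds}\label{seclow}

All the lower bounds use a code to make OWA test two labels for equality. Let $0<\gamma<\theta(w)$. Take a $\sigma$-code given by Lemma~\ref{lemprod}(b), double it, and round all coordinates down. By~(\ref{basic}) the result is still a code. So there are an integer $L$ and a $\sigma$-code $D\subset\{0,\dots,L-1\}^K$ with $|D|\geq L^\gamma$. For $T=L^n$, Lemma~\ref{lemprod} shows that
$$D_n=D+LD+\dots+L^{n-1}D$$
is a $\sigma$-code in $\{0,\dots,T-1\}^K$ with at least $T^\gamma$ points.

Let $p$ be the flat vector equal to $2T(r+1-i)$ on the block $I_i$. For $x,x'\in D_n$, the vector $p-x'$ is nonnegative and $p+x-x'$ is block-ordered. Therefore
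\begin{equation}\label{test}
f(x+(p-x'))=f(p)+f_\sigma(x-x')\quad\begin{cases}=f(p)&\text{if }x=x',\\ \geq f(p)+1&\text{if }x\neq x'.\end{cases}
\end{equation}
Since $f(p)\leq 2KT$, a $(1+\epsilon)$-approximation separates the two cases when $2KT\epsilon<1$.

\begin{thm}\label{thmlow}
Let $0<\gamma<\theta(w)$ and let $\epsilon$ be sufficiently small.
\begin{itemize}
\item[(i)] Every labeling scheme stores $\Omega(\epsilon^{-\gamma})$ labels at one node of some series-parallel network with $O(\log(1/\epsilon))$ arcs. Hence $\lambda(w)\geq\theta(w)$.
\item[(ii)] Suppose that every $s$--$t$ path visits a node $v$, one party knows the network before $v$, and another knows the network after $v$. Every randomized protocol that approximates $\mathrm{OPT}$ within $1+\epsilon$ with probability $2/3$ exchanges $\Omega(\epsilon^{-\gamma})$ bits in the worst case.
\end{itemize}
\end{thm}
\begin{proof}
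Take the largest $n$ with $2KL^n\epsilon<1$, so that $|D_n|=\Omega(\epsilon^{-\gamma})$.

(i) Join $s$ to $v$ by $n$ consecutive bundles of parallel arcs. The costs in bundle $i$ are the points of $L^{i-1}D$. The cost vectors of the $s$--$v$ paths are then the points of $D_n$. Add an arc from $v$ to $t$ of cost $p-x'$, where $x'\in D_n$. By~(\ref{test}), $B=f(p)$ is an estimate for every $x'$, so the labels stored at $v$ do not depend on $x'$. But the scheme succeeds only if $x'$ is among them. It must therefore store all of $D_n$.

(ii) Let the parties hold nonempty sets $X,X'\subseteq D_n$. The first creates an $s$--$v$ arc of cost $x$ for each $x\in X$. The second creates a $v$--$t$ arc of cost $p-x'$ for each $x'\in X'$. By~(\ref{test}), the protocol decides whether $X\cap X'=\emptyset$. Randomized protocols for disjointness on a universe of size $M$ need $\Omega(M)$ bits~\cite{KS92}.
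\end{proof}

Part (ii) shows that neither looking ahead nor encoding the labels differently reduces the information that has to cross a node. We next turn to unrestricted algorithms. The \emph{$k$-Cycle Hypothesis}~\cite{AHRVW19} says that there is no $c>0$ such that, for every fixed $k$, a cycle of length $k$ in a digraph with $m$ arcs can be detected in time $O(m^{2-c})$. It is unproved, and no statement about $\lambda(w)$ depends on it.

\begin{thm}\label{thmcyc}
Let $\theta(w)>0$, and let $a,e\geq 0$ satisfy $a+e/\theta(w)<1$. If some algorithm finds a $(1+\epsilon)$-approximate path in time $O(m^{1+a}\epsilon^{-e})$ on acyclic networks of each fixed depth, then the $k$-Cycle Hypothesis is false.
\end{thm}
\begin{proof}
Choose $0<\gamma<\theta(w)$ with $a+e/\gamma<1$. Consider a digraph with $m$ arcs and at most $2m$ vertices. Color coding~\cite{AYZ95} gives $O(\log m)$ colorings of the vertices by $\mathbb{Z}_k$ such that each $k$-cycle receives the colors $0,1,\dots,k-1$, in this order, under one of them. We treat each coloring separately.

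Keep only the arcs that lead from a color $i$ to the color $i+1$, and give them cost zero. Replace each vertex $u$ of color $0$ by a node $u^+$ with its outgoing arcs and a node $u^-$ with its incoming arcs. Take the least $n$ with $L^{n\gamma}\geq 2m$, so that $T=O(m^{1/\gamma})$, and assign distinct points $x_u\in D_n$ to these vertices. Add arcs $(s,u^+)$ of cost $x_u$, arcs $(u^-,t)$ of cost $p-x_u$, and an arc $(s,t)$ of cost $p+\one$.

This network is acyclic, with $O(m)$ arcs and depth at most $k+2$. By~(\ref{test}), a path has value $f(p)$ if it visits $u^+$ and $u^-$ for the same $u$, and value at least $f(p)+1$ otherwise. Paths of the first kind correspond to properly colored $k$-cycles. So one call with $\epsilon=1/(3KT)$ decides whether such a cycle exists. Up to logarithmic factors the total time is $O(m^{1+a+e/\gamma})$, and the exponent does not depend on $k$.
\end{proof}

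\section{Labeling schemes}\label{secalg}

We first reduce approximation to exact optimization by the usual rounding. An instance is \emph{$T$-bounded} if every path has its cost vector in $\{0,\dots,T\}^K$.

\begin{lem}\label{lemround}
If a labeling algorithm solves $T$-bounded instances exactly in time $O(mT^\gamma)$, then there is a labeling scheme with running time $O(m(h^2/\epsilon)^\gamma)$.
\end{lem}
\begin{proof}
If $B=0$, replace every positive cost by 1 and solve exactly. Otherwise let $w_k$ be the first positive weight. Truncate every arc cost at $2B/w_k$, and then round it up to a multiple of $\delta=\epsilon w_kB/(Kh)$. In units of $\delta$ the instance is $T$-bounded with $T=O(h^2/\epsilon)$. Solve it exactly, and let $y$ be the truncated cost vector of the resulting path. By~(\ref{est}),
$$f(y)\leq\mathrm{OPT}+h\delta\leq(1+\epsilon)\mathrm{OPT}<2B.$$
Hence $y_{(k)}<2B/w_k$, so the $K-k+1$ smallest entries of $y$ contain no truncated term. Undoing the truncation can only raise the other entries, which leaves $f(y)$ unchanged.
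\end{proof}

Now consider a $T$-bounded instance. Order vectors by their value under $f$, breaking ties lexicographically. Let $y^*$ be the first cost vector of an $s$--$t$ path in this order, and let $P^*$ be such a path. Say that $x'$ \emph{beats} $x$ if $y^*+x'-x$ precedes $y^*$. The label of $P^*$ at a node $v$ is not beaten by any label at $v$, since otherwise we could exchange the initial part of $P^*$.

Both algorithms below guess some information about $y^*$. For each guess they visit the nodes in topological order, extend the labels of the predecessors, merge duplicates, and delete some labels. They return the best path found. For correctness it is enough that, under the right guess, every deleted label is beaten by another candidate at the same node. Each guess includes the order of the entries of $y^*$, so we renumber the scenarios to have $y^*_1\geq\dots\geq y^*_K$. Then $f(y^*)=w\cdot y^*$.

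\subsection{Weights that split}

Call $k\in[K-1]$ a \emph{split} if $\max_{i\leq k}w_i\leq\min_{j>k}w_j$. Let $d_+(w)$ be the number of elements of $[K-1]$ that are not splits.

\begin{thm}\label{thmsplit}
For every $\gamma>d_+(w)$, a labeling algorithm solves $T$-bounded instances in time $O(mT^\gamma)$.
\end{thm}
\begin{proof}
Let $\sigma$ cut $[K]$ after every split. We claim that $f\leq f_\sigma$. Both functions commute with adding multiples of $\one$, and for $z\geq 0$ each is the integral of its values on the indicator vectors of the level sets of $z$. So it suffices to consider a 0-1 vector, say with $n$ ones. There $f$ is the total weight of $[n]$, while $f_\sigma$ is the total weight of an $n$-element set $J$ that meets every block in an initial segment. If $i\in[n]\setminus J$ and $j\in J\setminus[n]$, then $i<j$ and the two lie in different blocks. Hence $w_i\leq w_j$, which proves the claim.

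Among the labels $x$ with the same $q(x)$, keep the one with the least $w\cdot x$, breaking ties lexicographically. The difference $z$ of two such labels is flat, so
$$f(y^*+z)\leq f_\sigma(y^*+z)=f(y^*)+w\cdot z.$$
Thus the retained label beats the others. Finally, $q$ takes $O(T^{d_+(w)})$ values.
\end{proof}

\subsection{Arbitrary weights}

In general, the useful comparisons between labels depend on which entries of $y^*$ are nearly tied. This in turn depends on the scale at which we look. The next algorithm guesses the order of magnitude of each gap in $y^*$ and prunes at every scale separately.

\begin{thm}\label{thmalg}
For every $\gamma>\theta^+(w)$, a labeling algorithm solves $T$-bounded instances in time $O(mT^\gamma)$.
\end{thm}
\begin{proof}
By Theorem~\ref{thmcont} there are $\eta\in(0,1)$ and $\beta$ with $\theta(w^\eta)<\beta<\gamma$. Let $L\geq K$ be a large integer constant, fixed below, and let $S$ be the least integer with $L^S>2T$. For $i\in[K-1]$ write $\Delta_i(x)=x_i-x_{i+1}$. We guess the numbers
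$$g_i=\lfloor\log_L\max\{1,\Delta_i(y^*)\}\rfloor\in\{0,\dots,S-1\}.$$

\emph{Cells.} For $j=0,\dots,S$, group the candidate labels $x$ at a node into \emph{cells of level $j$} according to the integers
\begin{equation}\label{cell}
\left\lfloor\frac{\Delta_i(x)+T}{L^{\max\{j,\,g_i-1\}}}\right\rfloor,\qquad i\in[K-1].
\end{equation}
There is one cell of level $S$. A cell of level $j+1$ consists of at most $L^{K-1}$ cells of level $j$, called \emph{siblings}. The \emph{leader} of a cell is its label with the least $w\cdot x$, ties being broken lexicographically.

A level $j<S$ is \emph{regular} if each $i$ has $g_i\leq j-1$ or $g_i\geq j+2$. At most $2(K-1)$ of these levels are not regular. At a regular level, let $\sigma$ be the partition that cuts after $i$ exactly when $g_i\geq j+2$. We apply two rules simultaneously to the set of candidates.
\begin{itemize}
\item[1.] In each cell of level $0$, delete all labels except the leader.
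\item[2.] At each regular level $j$, delete a whole cell with leader $a$ if it has a sibling whose leader $a'$ satisfies $f_\sigma(a'-a)<-4KL^j$.
\end{itemize}

\emph{Correctness.} Assume that the guess is right. Let $z$ be the difference of two labels in a cell of level $0$. If $g_i\leq 1$, then $\Delta_i(z)=0$. Otherwise $|\Delta_i(z)|<L^{g_i-1}\leq\Delta_i(y^*)$. So $y^*+z$ is sorted and $f(y^*+z)=f(y^*)+w\cdot z$. Hence the leader beats every label deleted by Rule~1.

Let $x$ be deleted by Rule~2, and put $z=a'-x$. The labels $a'$ and $x$ share a cell of level $j+1$. If $\sigma$ cuts after $i$, then
$$\Delta_i(y^*+z)\geq L^{g_i}-L^{g_i-1}\geq(L-1)L^{j+1}.$$
For every other $i$ we have $\Delta_i(y^*+z)\geq-L^{j+1}$. Since $L\geq K$, the vector $y^*+z$ is block-ordered. Write $y^*+z=(a'-a)+u$ with $u=y^*+a-x$. If $\sigma$ does not cut after $i$, then $\Delta_i(y^*)<L^j$ and $|\Delta_i(a-x)|<L^j$. So $\|u\|_\sigma\leq 2KL^j$. Also $w\cdot u\leq f(y^*)$, because $a$ is the leader of the cell of $x$. Now~(\ref{almost}) gives
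$$f(y^*+z)=f_\sigma(a'-a+u)\leq f_\sigma(a'-a)+f(y^*)+4KL^j<f(y^*).$$
Thus $a'$ beats $x$.

\emph{The number of labels.} This part holds for every guess. Consider a family of siblings at a regular level $j$. Let $Y$ consist of the leaders of those that Rule~2 does not delete at this level, divided by $L^j$. For distinct $y,y'\in Y$,
$$f_\sigma(y-y')\geq-4K\qquad\text{and}\qquad\|y-y'\|_\sigma\leq KL.$$
Choose an integer $R$, independent of $L$, with $\eta\kappa(R-1)\geq 4K+1$. Divide $Y$ into at most $R^K$ classes according to the residues of the integers~(\ref{cell}) modulo $R$. Two siblings can differ in~(\ref{cell}) only at indices $i$ where $\sigma$ does not cut. So distinct points of one class satisfy $\|y-y'\|_\sigma\geq R-1$, and~(\ref{mix}) gives
$$f^\eta_\sigma(y-y')-\eta\varphi(y)+\eta\varphi(y')\geq 1.$$
Lemma~\ref{lempot}, applied to each class with the weights $w^\eta$, yields $|Y|\leq R^K(3KL)^{\theta(w^\eta)}$. Fix $L$ so large that this is at most $L^\beta$. Multiplying over all levels, we find that at most $L^{2(K-1)^2}L^{\beta S}=O(T^\beta)$ labels remain.

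\emph{Running time.} There are $O(\log^{K-1}T)$ guesses, and each produces $O(mT^\beta)$ candidates in total. A cell has a constant number of siblings, so the rules take $O(\log^2T)$ time per candidate. Since $\beta<\gamma$, the total is $O(mT^\gamma)$.
\end{proof}

Lemmas~\ref{lemheavy} and~\ref{lemround} and Theorems~\ref{thmcont}--\ref{thmalg} together give the following characterization.

\begin{cor}\label{cormain}
For every weight vector,
$$d_-(w)\leq\theta(w)\leq\lambda(w)\leq\min\{\theta^+(w),d_+(w)\}.$$
In particular, $\lambda(w)=\theta(w)$ for almost every $w$. Every exponent $\gamma$ above the right-hand side is attained in time $O(m(h^2/\epsilon)^\gamma)$.

Under the $k$-Cycle Hypothesis, the same inequalities hold with $\lambda(w)$ replaced by the infimum of all $\gamma\geq 0$ for which some approximation scheme, labeling or not, runs in time $m^{1+o(1)}\epsilon^{-\gamma}$ on acyclic networks of each fixed depth.
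\end{cor}

\section{Special weight distributions}\label{secspec}

\subsection{Monotone weights and the $k$th largest cost}

\begin{cor}\label{corspec}
We have $\lambda(w)=0$ if the weights are nondecreasing, and $\lambda(w)\geq 1$ otherwise. If $W_k>k/K$ for all $k\in[K-1]$, in particular if the weights are nonincreasing and not uniform, then $\lambda(w)=K-1$. For the $k$th largest cost, $\lambda(w)=K-k$.
\end{cor}
\begin{proof}
For nondecreasing weights every position is a split. Otherwise some $w_j>w_{j+1}$, and $\{j,j+1\}$ is heavy. The condition $W_k>k/K$ for all $k\in[K-1]$ says that $[K]$ is heavy. If $w_k=1$, then $\{k,\dots,K\}$ is heavy and $1,\dots,k-1$ are splits. Now apply Corollary~\ref{cormain}.
\end{proof}

For $K=2$ this is the dividing line found in~\cite{KZ15}. The condition for the exponent $K-1$ is close to necessary: one strict inequality in the opposite direction already gives a faster scheme.

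\begin{thm}\label{thmpor}
If $W_k<k/K$ for some $k\in[K-1]$, then $\lambda(w)\leq\theta^+(w)<K-1$.
\end{thm}
\begin{proof}
Choose an integer $R$ such that $W_k\leq k/K-1/R$ throughout a neighborhood of $w$. We bound $\theta$ on this neighborhood in terms of $R$ and $K$ alone. By Lemma~\ref{lemprod}(c), only the partition with one block needs attention. Let $X\subset[0,L-1]^K$ be a code for it. Here $f_\sigma=f$ and $q(x)=x-x_1\one$, which we regard as a point of $\mathbb{R}^{K-1}$.

Let $a^1,\dots,a^K$ be the indicator vectors of the $K$ cyclic intervals of length $k$ in $[K]$. Their sum is $k\one$ and $f(a^j)=W_k$. Hence $\sum_jf(q(a^j))=KW_k-k\leq-K/R$. The integer points $P_j=R\,q(a^1+\dots+a^j)$ form a closed polygon, with $P_0=P_K=0$, $P_j\neq P_{j-1}$ and $\|P_j\|\leq RK$.

Let $Q$ be a half-open axis-parallel cube of side $\rho$ in $\mathbb{R}^{K-1}$. We claim that one of the cubes $Q+\rho P_j$ misses $q(X)$. Otherwise choose $x^j\in X$ with $q(x^j)\in Q+\rho P_j$ and $x^K=x^0$. Consecutive points are distinct, and the differences of their first coordinates sum to zero. So~(\ref{basic}) gives the contradiction
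$$K\leq\sum_{j=1}^Kf(x^j-x^{j-1})=\sum_{j=1}^Kf(q(x^j)-q(x^{j-1}))\leq\rho R\sum_{j=1}^Kf(q(a^j))+K\rho\leq 0.$$

Put $\Lambda=2RK+1$. If any cube is divided into $\Lambda^{K-1}$ equal subcubes, the claim for the central one shows that some subcube misses $q(X)$. Start with a cube of side $\Lambda^n$ containing $q(X)$, where $n=\lceil\log_\Lambda 2L\rceil$, and subdivide $n$ times. By~(\ref{sep}), each resulting unit cube holds the image of at most one code point. Thus $|X|\leq(\Lambda^{K-1}-1)^n$, and Lemma~\ref{lemprod}(a) gives $\theta_\sigma\leq\log_\Lambda(\Lambda^{K-1}-1)<K-1$.
\end{proof}

\subsection{The Hurwicz criterion}

Let $K\geq 3$, $w=(\alpha,0,\dots,0,1-\alpha)$ and $\alpha^*=1-1/K$. If $\alpha>0$, then $[K-1]$ is heavy, so $\lambda(w)\geq K-2$. If also $\alpha\leq 1/2$, then $K-1$ is a split, so $\lambda(w)=K-2$. Corollary~\ref{corspec} gives $\lambda(w)=K-1$ for $\alpha>\alpha^*$, and Theorem~\ref{thmpor} gives $\lambda(w)<K-1$ for $\alpha<\alpha^*$. It remains to see that the exponent does not stay at $K-2$ until $\alpha^*$.

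At $\alpha=\alpha^*$, the function $f$ is positive on the nonzero vectors with zero sum, except on those whose $K-1$ largest entries are tied. We take a coarse grid and perturb it so that only one parameter can move along each of these exceptional directions. We then add a small multiple of $\one$ to make $f$ positive there. For $K=3$, this pattern of three independent parameters is the one behind the examples of size $n^{3/2}$ for increasing sequences of triples; see Gowers and Long~\cite{GL21}.

\begin{thm}\label{thmhur}
If $K\geq 3$ and $\alpha=\alpha^*$, then $\theta(w)\geq K-3/2$.
\end{thm}
\begin{proof}
For $y\in\mathbb{R}^K$, let $l$ be the index of a smallest entry. Then
$$Kf(y)=(K-1)y_{(1)}+y_{(K)}=\sum_jy_j+G(y),\qquad\text{where }G(y)=\sum_{j\neq l}(y_{(1)}-y_j).$$
Fix an integer $N\geq 1$. For $a\in\mathbb{Z}^K$ and $b=(b_4,\dots,b_K)\in\mathbb{Z}^{K-3}$ define
$$u=\Bigl(-\sum_{j\geq 4}b_j,\ a_2,\ 2a_3,\ b_4,\dots,b_K\Bigr),\qquad y=4KNa+u,$$
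$$\psi(a,b)=2K^2y-\Bigl(2K\sum_jy_j+\sum_ja_j\Bigr)\one.$$
The map $\psi$ is linear, and
\begin{equation}\label{psi}
f(\psi(a,b))=2K\,G(y)-\sum_ja_j.
\end{equation}
We claim that this is at least 1 whenever $0<\|(a,b)\|\leq N$. Note that then $\|u\|\leq KN$. Let $\delta=\max_{i,j\neq l}(y_i-y_j)$. This is an integer with $0\leq\delta\leq G(y)$.

Suppose first that the numbers $a_j$, $j\neq l$, are not all equal. Then $\delta\geq 4KN-2KN$, while $\sum_ja_j\leq KN$. The claim follows from~(\ref{psi}).

Suppose now that $a_j=\tau$ for all $j\neq l$. Then $a_l\leq\tau$, since otherwise $y_l$ would exceed the other entries. Also, $\delta$ is the length of the smallest interval containing all $u_j$ with $j\neq l$. We show that $|\tau|\leq\delta$. If $l\notin\{2,3\}$, this follows from $u_3-u_2=\tau$. If $l\in\{2,3\}$, the interval contains $u_1,u_4,\dots,u_K$. These sum to zero, so the interval contains $0$. It also contains $\tau$ or $2\tau$, and again $|\tau|\leq\delta$. Hence~(\ref{psi}) is at least
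$$2K\delta-K\tau+(\tau-a_l)\geq K\delta+(\tau-a_l).$$
The right-hand side is a nonnegative integer. If it vanishes, then $\delta=\tau=0$ and $a=0$. In that case $u_j=0$ for all $j\neq l$, and $u_1+u_4+\dots+u_K=0$ forces $b=0$. This proves the claim.

By linearity, $\psi$ maps $\{0,\dots,N\}^{2K-3}$ injectively onto a code for the partition with one block. The code lies in a cube of side $O(N^2)$. Letting $N$ grow gives $\theta(w)\geq(2K-3)/2$.
\end{proof}

\begin{cor}\label{corhur}
For every $K\geq 3$ and $c\in(0,1/2]$ there is $\alpha_0<\alpha^*$ such that the Hurwicz criterion with any $\alpha\in(\alpha_0,\alpha^*)$ satisfies
$$K-\tfrac32-c<\lambda(w)<K-1.$$
Moreover, $K-2<\lambda(w)<K-1$ on a nonempty open set of weight vectors.
\end{cor}
\begin{proof}
By Theorem~\ref{thmhur} and lower semicontinuity, $\theta>K-3/2-c$ on an open neighborhood of the Hurwicz vector with $\alpha=\alpha^*$. Theorem~\ref{thmpor} applies on the part of this neighborhood where $W_{K-1}<\alpha^*$. This part is open and contains the Hurwicz vectors with $\alpha$ slightly below $\alpha^*$.
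\end{proof}

\section{Summary}

We have shown that, for almost all weights, the best exponent of $1/\epsilon$ in a labeling scheme for \textsc{Min-Owa Shortest Path} is the dimension $\theta(w)$, and that this exponent can be fractional. The results for particular criteria are collected in Table~\ref{tabsum}. They are unconditional for labeling schemes. Under the $k$-Cycle Hypothesis they also hold for arbitrary schemes that are almost linear in $m$ on acyclic networks of bounded depth.

\begin{table}[ht]
\centering
\caption{The optimal exponent of labeling schemes. In the Hurwicz rows, $K\geq 3$ and $\alpha^*=1-1/K$.}\label{tabsum}
\begin{tabular}{ll}
\hline
Weights & $\lambda(w)$\\ \hline
almost every $w$ & $\theta(w)$\\
nondecreasing (minimum, average) & $0$\\
nonincreasing and not uniform (maximum) & $K-1$\\
$k$th largest cost & $K-k$\\
median, $k=\lfloor K/2\rfloor+1$ & $\lceil K/2\rceil-1$\\ \hline
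Hurwicz, $0<\alpha\leq 1/2$ & $K-2$\\
Hurwicz, $1/2<\alpha<\alpha^*$ & in $[K-2,K-1)$\\
Hurwicz, $\alpha$ slightly below $\alpha^*$ & in $(K-2,K-1)$\\
Hurwicz, $\alpha=\alpha^*$ & in $[K-3/2,K-1]$\\
Hurwicz, $\alpha^*<\alpha\leq 1$ & $K-1$\\ \hline
\end{tabular}
\end{table}

Some questions remain open. We have not computed any fractional value of $\lambda$ exactly, and the interval that our proof gives in Corollary~\ref{corhur} is short. At a discontinuity of $\theta$, Corollary~\ref{cormain} determines $\lambda(w)$ only if $\theta(w)=d_+(w)$, as happens for the average. Finally, our bounds do not exclude a smaller exponent for an algorithm that is not a labeling scheme and spends a larger power of $m$.

\end{document}
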